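# Block-Coordinate Methods Governed by the Pointwise Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear rates for block-coordinate descent (BCD) compare the largest curvature of each block anywhere in a region with the smallest curvature anywhere in it. They deteriorate when block smoothness varies, which is when adaptive stepsizes are most needed. We show that this loss can be avoided. Suppose that, at each point, the Hessian of a convex objective on $\mathbb R^p$ has condition number at most $\kappa$ after some rescaling of its $s$ blocks. The rescaling is unknown and may change arbitrarily from point to point. Given bounds on the distances to a minimizer, a linesearch-free method that samples blocks by their scaled gradient norms reaches relative accuracy $\varepsilon$ in $O(s\kappa\log(1/\varepsilon))$ expected block updates. With scalar blocks, it can be run on $\widetilde O(p\kappa)$ function values and no derivatives, which is optimal in $p$ up to logarithms. For uniformly sampled blocks, we prove a sharp spectral gap for the Gibbs sampler under a weaker pointwise condition, and deduce a method with $\widetilde O(p^{3/2}\kappa)$ coordinate updates. Finally, if the order of coordinates is independent of the objective, monotone methods need $\Omega(p^2)$ updates at $\kappa=16$, and methods confined to a level set need $\Omega(p^{3/2})$ at $\kappa=O(\log^2p)$.

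## 1 Introduction

BCD methods change one block of variables at a time, so each block can have its own stepsize. The classical theory measures this benefit through one matrix $D=\operatorname{diag}(L_1I,\dots,L_sI)$ with

$$D/\kappa_{\rm glob}\preceq\nabla^2h(x)\preceq D\qquad\text{for all }x. \tag{1}$$

Under (1), randomized BCD minimizes $h$ in $O(s\kappa_{\rm glob}\log(1/\varepsilon))$ updates [18].

Fixed constants $L_\sigma$ can be very conservative. Wang and Yin [24] therefore let each block follow its own local smoothness, using the secant stepsizes of [17]. They observe that blocks may be measured in unrelated units, and that the smoothness of one block changes when other blocks move. Their linear rate, however, is still stated through the extreme curvatures on the convex hull of the iterates. Their proof also uses $\langle[\nabla f(x)]_\sigma,[x^*-x]_\sigma\rangle\le f^*-f(x)$, inequality (9) there. This fails for $f=\frac12\|x\|^2$, $x=(0,1)$ and $\sigma=1$, so we use none of their theorems.

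A method that fully adapts to local block smoothness should only need

$$D(x)/\kappa\preceq\nabla^2h(x)\preceq D(x),\qquad D(x)=\operatorname{diag}(L_1(x)I,\dots,L_s(x)I), \tag{2}$$

where the functions $L_\sigma\ge0$ are unknown and unrestricted. We call $\kappa$ the *pointwise condition number*. Consider $v^3/w$ for $v,w>0$. It satisfies (2) with $\kappa=16$, yet the ratio $3w^2/v^2$ of its two curvatures takes every positive value. The variable $w$ acts as a gate: $v$ can hardly move until $w$ has grown. A sequence of such gates defeats even exact coordinate minimization in cyclic or random order, so measuring local smoothness accurately is not enough.

This paper recovers the classical number of updates under (2). Our results are

1. **independent of the variation in smoothness**: given distance bounds, P-BCGD needs $O(s\kappa\log(1/\varepsilon))$ expected updates, for blocks of any dimension. It uses all block gradient norms to select a block, but no function values (Theorem 3.1);

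2. **nearly linear in oracle cost**: with scalar blocks, $\widetilde O(p\kappa)$ function values suffice (Theorem 3.2). The best published bound we know that covers this class is $\widetilde O(p^2)$, for general convex functions [15];

3. **sharp for uniform selection**: the Gibbs sampler has spectral gap at least $\mu/s$ whenever the Hessian dominates $\mu$ times its own block diagonal at every point (Theorem 3.3). Annealing then takes $\widetilde O(p^{3/2}/\mu)$ coordinate updates (Theorem 3.4). For polylogarithmic conditioning, the exponent $3/2$ is optimal among methods that follow an objective-independent order and are confined to a level set (Theorem 4.1).

Section 2 discusses earlier work. Section 3 presents the methods and their guarantees, and Section 4 gives the lower bounds. The proofs are in the Appendix.

## 2 Related Work in Literature

### 2.1 Adaptive first-order methods

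The secant rule of [17] adapts one scalar stepsize. Multidimensional backtracking [14] competes with the best *fixed* diagonal preconditioner up to a factor $\sqrt{2p}$, and online scaling [7] competes with it asymptotically. Their benchmark is thus (1). The accelerated derivative-free method of [19] uses $\widetilde O(p\sqrt{L/m})$ values for global smoothness and strong convexity constants $L$ and $m$. It has a better dependence on conditioning than ours when curvature varies little, but $L/m$ can be infinite when $\kappa=1$.

Several ingredients of P-BCGD have precedents. For one block, (2) is studied in quasiconformal analysis [13], and normalized steps under an angle condition go back to Shor and Goffin [8]. Rprop [22] adapts coordinate step lengths multiplicatively, and [21] adapts a stepsize by testing the distance traveled. Our implementation by function values borrows exponential scaling from streaming samplers [10], and finite differences at a random point from [15].

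### 2.2 Block-coordinate descent

Randomized [18] and greedy [20] selection rules are usually analyzed with fixed block constants. Relative smoothness [9] lets these constants vary through a known separable reference function, so each depends only on its own block. In [6, 16] they depend on the objective value. Sidford and Tian [23] use position-dependent constants that are available to the algorithm, with strong convexity in a fixed norm. Condition (2) supplies neither a reference function nor a fixed norm.

The Gibbs sampler is the positive-temperature version of BCD. Ascolani, Lavenant and Zanella [1] prove that it contracts entropy under global block smoothness and strong convexity. Theorem 3.3 extends their spectral gap, though not their entropy bound, to pointwise constants. Kook and Vempala [12] bound related gaps for uniform measures on convex bodies. Our proof uses the $L^2$ method based on Bochner's identity, as in [2, 4]. Our annealing schedule follows [5, 11].

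## 3 Algorithm Development

### 3.1 Notation

We consider

$$\underset{x\in\mathbb R^p}{\text{minimize}}\quad h(x):=f(x)+g(x), \tag{3}$$

where $f$ and $g$ are finite and convex. Our assumptions and methods involve only their sum. We write $[x]_\sigma$ for block $\sigma\in\{1,\dots,s\}$ of $x$, and $\operatorname{Diag}(H)$ for the block-diagonal part of $H$. For $\kappa\ge1$ and $0<\mu\le1$, define the closed convex cones

$$\begin{aligned}\mathcal K_\kappa&=\{H:\ D/\kappa\preceq H\preceq D\text{ for some }D=\operatorname{diag}(L_1I,\dots,L_sI)\succeq0\},\\ \mathcal M_\mu&=\{H\succeq0:\ H\succeq\mu\operatorname{Diag}(H)\}.\end{aligned}$$

Since $H\preceq D$ implies $\operatorname{Diag}(H)\preceq D$, we have $\mathcal K_\kappa\subset\mathcal M_{1/\kappa}$.

We call $h$ *pointwise $\kappa$-conditioned* if it is a pointwise limit of $C^2$ functions whose Hessians lie in $\mathcal K_\kappa$ everywhere. We define *pointwise $\mu$-decoupled* in the same way with $\mathcal M_\mu$. By convexity these limits are locally uniform, so every mollification of $h$ has its Hessians in the corresponding cone.

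Both classes are closed under sums, translations and rescaling of blocks. With scalar blocks, every finite separable convex function has $\kappa=1$. Adding a regularizer such as $g=\lambda\|x\|_1$ therefore does not increase $\kappa$. Another example is $\sum_G\|A_G(x_G-c_G)\|^q$, with overlapping groups $G$, arbitrary diagonal matrices $A_G$ and $q>1$. It is pointwise $\max\{q-1,1/(q-1)\}$-conditioned.

Throughout, we are given $x_0$ and radii $R_\sigma>0$ such that some minimizer $x^*$ satisfies $\|[x^*-x_0]_\sigma\|\le R_\sigma$ for all $\sigma$. Put $h^*=h(x^*)$ and

$$\mathcal B_t=\{x:\|[x-x_0]_\sigma\|\le tR_\sigma\text{ for all }\sigma\}.$$

Fix any $V>0$ with $h-h^*\le V$ on $\mathcal B_3$. For $0<\varepsilon\le\frac12$, an *$\varepsilon$-solution* is a point with $h(x)-h^*\le\varepsilon V$. The notation $\widetilde O$ hides logarithms of $p$, $\kappa$, $1/\mu$ and $1/\varepsilon$.

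### 3.2 P-BCGD

Algorithm 1 is our pointwise variant of block-coordinate gradient descent. Each block keeps an anchor $z^\sigma$, a step length $\alpha^\sigma$ and a list $\mathcal P^\sigma$, of which only the length and sum need to be stored. Let $\Pi_\sigma$ be the projection onto the ball of radius $R_\sigma$ about $[x_0]_\sigma$.

**Algorithm 1** P-BCGD

**Input:** $x_0$, $R_1,\dots,R_s$, $\varepsilon$, an integer $N$

Set $z^\sigma\leftarrow[x_0]_\sigma$, $\alpha^\sigma\leftarrow R_\sigma$ and $\mathcal P^\sigma\leftarrow\emptyset$ for all $\sigma$. For $k=0,1,\dots$:

1. Take $v_k\in\partial h(x_k)$, and stop if $v_k=0$.
2. Sample $\sigma=\sigma(k)$ with probability proportional to $\alpha^\sigma\|[v_k]_\sigma\|$.
3. Append $[x_k]_\sigma$ to $\mathcal P^\sigma$, and set $w\leftarrow\Pi_\sigma\big([x_k]_\sigma-\alpha^\sigma[v_k]_\sigma/\|[v_k]_\sigma\|\big)$.
4. **If** $\|w-z^\sigma\|\ge2\sqrt N\alpha^\sigma$: set $w\leftarrow z^\sigma$, empty $\mathcal P^\sigma$, and double $\alpha^\sigma$.
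5. **Else if** $|\mathcal P^\sigma|=N$: set $z^\sigma$ and $w$ to the mean of $\mathcal P^\sigma$, empty $\mathcal P^\sigma$, and halve $\alpha^\sigma$ if $\alpha^\sigma>\varepsilon R_\sigma/4$.
6. Obtain $x_{k+1}$ from $x_k$ by replacing block $\sigma$ with $w$.

A block that travels twice as far as an $N$-step random walk restarts with longer steps. Otherwise it averages and shortens its steps. No smoothness constant is estimated. Changing the units of a block, together with $R_\sigma$, only rescales that block of the iterates.

**Theorem 3.1.** *Let $h$ be pointwise $\kappa$-conditioned, and run Algorithm 1 with $N\ge300\kappa$. The first index $\tau$ at which $x_\tau$ is an $\varepsilon$-solution satisfies*

$$\mathbb E[\tau]\le2sN\log_2(32/\varepsilon).$$

If $\kappa$ is unknown, restart with $N=2^9,2^{10},\dots$, allowing each run four times this bound. Once $N\ge300\kappa$, each run succeeds with probability at least $3/4$. The expected hitting time is therefore still $O(s\kappa\log(1/\varepsilon))$.

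Like a greedy rule, Step 2 needs all block norms of a subgradient. They can be maintained cheaply if $h$ is a sum of terms involving $O(1)$ blocks each, with each block in $O(1)$ terms. An iteration then costs $O(1)$ subgradients of terms and $O(\log s)$ operations for sampling. In general it may cost a full subgradient. With scalar blocks, however, Step 2 can be simulated from polylogarithmically many function values.

**Theorem 3.2.** *Let $s=p$ and let $h$ be pointwise $\kappa$-conditioned. Given $x_0$, the radii, $\kappa$ and $\varepsilon$, a randomized algorithm returns a point with $h(x)-h^*\le2\varepsilon V$, with probability at least $1/2$, using*

$$O\big(p\kappa\log(1/\varepsilon)\log^2(p\kappa/\varepsilon)\big)$$

*values of $h$. For a universal constant $C$, each value may have an arbitrary error of size at most $(\varepsilon/(p\kappa))^CV$.*

This theorem counts queries, which may differ from the current iterate in all coordinates. Its dependence on $p$ is optimal up to logarithms. To see this, take $h=\frac12\|x\|^2-\langle c,x\rangle$ with $c$ standard Gaussian. With high probability we may use $x_0=0$, $R_\sigma=2\sqrt{\log p}$ and $V=O(p\log p)$. Each value reveals one linear functional of $c$. After $p/2$ values, $c$ is still standard Gaussian on a subspace of dimension at least $p/2$, so any output has error $\Omega(p)$ with high probability.

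### 3.3 Annealed BCD

We now select blocks uniformly and access $h$ only along the selected block. A *Gibbs update* for a density $\pi$ draws $\sigma$ uniformly and resamples $[x]_\sigma$ from its conditional law given the other blocks. Let $\mathbb E_\sigma$ denote the corresponding conditional expectation.

**Theorem 3.3.** *Let $U$ be pointwise $\mu$-decoupled with $\int e^{-U}<\infty$, and let $\pi\propto e^{-U}$. For every $F\in L^2(\pi)$,*

$$\mu\operatorname{Var}_\pi(F)\le\sum_{\sigma=1}^s\mathbb E_\pi(F-\mathbb E_\sigma F)^2. \tag{4}$$

*Consequently, a Gibbs update multiplies the $\chi^2$-divergence from $\pi$ by at most $(1-\mu/s)^2$. For every Gaussian $\pi$, the largest admissible $\mu$ is the best constant in (4).*

To optimize, translate and rescale the blocks so that $x_0=0$ and $R_\sigma=1$. Suppose we know $V$ and a number $\Delta\in[\varepsilon V,V]$ with $h(x_0)-h^*\le\Delta$. Define

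$$\pi_j\propto\exp\big(-a_jh(x)-\tfrac12b_j\|x\|^2\big),\qquad a_0=p/\Delta,\quad b_0=400p(a_0V)^2.$$

First decrease $b_j$ to $\varepsilon V/\Delta$ with $a_j$ fixed. Then increase both in proportion until $(a_J,b_J)=(16p/(\varepsilon V),16)$. Each change is by the factor $1+1/(2\sqrt p)$, except that the last change in each part may be smaller. Thus $J=O(\sqrt p\log(p/\varepsilon))$.

**Algorithm 2** Annealed BCD

**Input:** $\mu$, $\varepsilon$, $V$, $\Delta$

1. Draw $\xi\sim\mathcal N(0,I/b_0)$, and copy it into $x$ in one cyclic pass.
2. For $j=1,\dots,J$, perform $M=\lceil(s/\mu)\log(32J)\rceil$ Gibbs updates for $\pi_j$.

**Theorem 3.4.** *Let $h$ be pointwise $\mu$-decoupled. Algorithm 2, with exact conditional sampling, performs*

$$T=O\Big(\frac{s\sqrt p}{\mu}\log^2\frac p\varepsilon\Big)$$

*block updates. With probability at least $1/2$, its last iterate is an $\varepsilon$-solution and all its iterates satisfy*

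$$h(x_k)\le h(x_0)+\Big(2+\frac4p\log(44T)\Big)\Delta. \tag{5}$$

## 4 Lower Bounds for Oblivious Selection Rules

In this section the blocks are scalars. A selection rule is *oblivious* if the sequence $\sigma(0),\sigma(1),\dots$ is generated independently of $h$. Cyclic, shuffled and uniformly random rules are oblivious. We compare two kinds of methods.

- A *monotone* method satisfies $h(x_{k+1})\le h(x_k)$. It may use complete knowledge of $h$ to choose its steps. Exact minimization and Armijo linesearch are examples.
- A *level-confined* method is shown $h$ on the intersection of the selected coordinate line with $\{h\le h(x_0)+3\Delta\}$, and moves to a point of that intersection. It may randomize and remember everything, but has no other access to $h$.

**Theorem 4.1.** *There is $c>0$ such that, for all large $p$, two distributions over instances of (3) have the following properties. In each, $f$ is globally smooth, $g$ is separable, and $x_0,R_\sigma,V,\Delta$ do not depend on the instance, with $V/\Delta$ polynomial in $p$.*

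*(a) The instances of the first are pointwise $16$-conditioned. Every monotone method with an oblivious rule has $h(x_k)-h^*\ge\Delta/4$ for all $k\le cp^2$, with probability at least $3/4$.*

*(b) The instances of the second are pointwise $O(\log^2p)$-conditioned. Every level-confined method with an oblivious rule has $h(x_k)-h^*\ge\Delta/4$ for all $k\le cp^{3/2}$, with probability at least $3/4$.*

Algorithm 1, which is neither monotone nor oblivious, reaches error $\Delta/5$ on the instances in (a) in $O(p\log p)$ expected updates.

Algorithm 2 becomes level-confined if each conditional law is restricted to the level set. The two versions can be coupled to agree until the unrestricted one leaves that set. By (5), the guarantee survives whenever $4\log(44T)\le p$. Hence (b) is tight up to logarithms.

## 5 Conclusion

Arbitrary variation in block smoothness is compatible with the classical count of $O(s\kappa\log(1/\varepsilon))$ updates and, for bounded $\kappa$, with a nearly linear number of function values. Monotone methods in oblivious order lose a factor of nearly $p$, whatever their stepsizes. We have not shown that the dependence on $\kappa$ is optimal, and we have not tested the methods numerically. We also leave open whether $\widetilde O(s\operatorname{poly}(\kappa))$ partial gradients suffice when no other oracle is available.

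## A Proofs

In A.1, A.2 and A.4 we normalize so that $x_0=0$ and $R_\sigma=1$.

### A.1 Proof of Theorem 3.1

We prove a slightly stronger statement for use in A.2. Allow $v_k\in\partial h(y_k)$, where $y_k$ is chosen before $\sigma(k)$ and $\|[y_k-x_k]_\sigma\|\le\varepsilon/8$ for all $\sigma$. Let $\tau$ be the first index at which $y_\tau$ is an $\varepsilon$-solution.

*Proof.* All iterates lie in $\mathcal B_1$. Doubling requires $2\sqrt N\alpha^\sigma\le2$, so $\varepsilon/8<\alpha^\sigma\le1$ at all times. Put $\gamma=\kappa^{-1/2}$, and let $k<\tau$.

If every block of $u$ has norm at most $1$, convexity gives $h(x^*+\varepsilon u)\le h^*+\varepsilon V<h(y_k)$. Hence $\langle v_k,y_k-x^*\rangle\ge\varepsilon\langle v_k,u\rangle$. Maximizing over $u$ gives the first bound below. Lemma A.1 with $0\in\partial h(x^*)$ gives the second:

$$\langle v_k,y_k-x^*\rangle\ge\varepsilon\sum_\sigma\|[v_k]_\sigma\|,\qquad\langle v_k,y_k-x^*\rangle\ge\gamma\sum_\sigma\|[v_k]_\sigma\|\,\|[y_k-x^*]_\sigma\|.$$

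Average these bounds and replace $y_k$ by $x_k$. The replacement loses at most $\frac{3\varepsilon}{16}\sum_\sigma\|[v_k]_\sigma\|$, so

$$\langle v_k,x_k-x^*\rangle\ge\sum_\sigma\|[v_k]_\sigma\|\Big(\frac\gamma2\|[x_k-x^*]_\sigma\|+\frac\varepsilon4\Big). \tag{6}$$

With $\sigma=\sigma(k)$ and $\alpha^\sigma$ taken before the update, define the *score*

$$Y_k=\frac1{\alpha^\sigma}\left(\frac\gamma2\|[x_k-x^*]_\sigma\|+\frac\varepsilon4-\Big\langle\frac{[v_k]_\sigma}{\|[v_k]_\sigma\|},[x_k-x^*]_\sigma\Big\rangle\right).$$

Block $\sigma$ has probability proportional to $\alpha^\sigma\|[v_k]_\sigma\|$. Thus (6) says that $Y_k$ has nonpositive mean given everything before the draw of $\sigma(k)$. The scores are bounded, so summing Lemma A.2 over the blocks gives, for every $K$,

$$0\ge\mathbb E\sum_{k<\min\{\tau,K\}}Y_k\ge\frac12\mathbb E\min\{\tau,K\}-sN\log_2(32/\varepsilon).$$

Let $K\to\infty$. □

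**Lemma A.1.** *If $h$ is pointwise $\kappa$-conditioned, $v\in\partial h(x)$ and $v'\in\partial h(x')$, then*

$$\sum_\sigma\|[v-v']_\sigma\|\,\|[x-x']_\sigma\|\le\sqrt\kappa\,\langle v-v',x-x'\rangle.$$

*Proof.* First let $h$ be $C^2$ with Hessians in $\mathcal K_\kappa$, and put $e=x-x'$. Then $v-v'=He$, where $H=\int_0^1\nabla^2h(x'+te)\,dt\in\mathcal K_\kappa$. Take $D$ as in the definition of this cone. Choose $[u]_\sigma$ of norm $\|[e]_\sigma\|$ in the direction of $[He]_\sigma$, or in any direction if that vector is zero. Then

$$u^THu\le u^TDu=e^TDe\le\kappa\,e^THe.$$

The left side of the claim equals $u^THe$, which is at most $\sqrt\kappa\,e^THe$ by Cauchy–Schwarz.

In general, take such functions $h_j\to h$, and let $x_j$ minimize $h_j(y)-\langle v,y\rangle+\frac12\|y-x\|^2$. These convex objectives converge locally uniformly to one whose unique minimizer is $x$. Hence $x_j\to x$ and $\nabla h_j(x_j)=v+x-x_j\to v$. Do the same for $(x',v')$ and pass to the limit. □

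**Lemma A.2.** *On every run, the scores of the first $t$ updates of any block sum to at least $t/2-N\log_2(32/\varepsilon)$.*

*Proof.* Drop the block index, and let $c$ be this block of $x^*$. Put $\rho=2\sqrt N+1$. Since $N\ge300\kappa$, we have $\gamma N\ge17\sqrt N\ge8\rho$. Define

$$d=\|z-c\|/\alpha,\qquad\Phi=2\rho d+N\log_2(8\alpha/\varepsilon)\ge2\rho d.$$

Divide the updates of the block into *phases*, which end when its list is emptied. Within a phase, $z$ and $\alpha$ are fixed. The points before any reset are $w_0=z$ and $w_{j+1}=\Pi(w_j-\alpha u_j)$ for $0\le j<n\le N$, with unit vectors $u_j$. Since $\Pi$ is nonexpansive and fixes $c$,

$$-\frac{\langle u_j,w_j-c\rangle}{\alpha}\ge\frac{\|w_{j+1}-c\|^2-\|w_j-c\|^2}{2\alpha^2}-\frac12.$$

The test in Step 4 ensures that $a:=\|w_n-z\|/\alpha\le\rho$. Also, $\|w_n-c\|^2-\|z-c\|^2\ge\alpha^2(a^2-2ad)$. The total score $S$ of the phase therefore satisfies

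$$S\ge\frac{a^2}2-\rho d-\frac n2+\frac\gamma{2\alpha}\sum_{j<n}\|w_j-c\|+\frac{n\varepsilon}{4\alpha}. \tag{7}$$

Use primes for values after the phase. We claim that every completed phase satisfies

$$S\ge\Phi'-\Phi+N/2. \tag{8}$$

If the phase ends by doubling, then $a^2\ge4N$ and $\Phi'-\Phi=N-\rho d$. Thus (7) gives (8).

If it ends by averaging, then $n=N$ and $\alpha'\ge\alpha/2$. By convexity of the norm,

$$\frac\gamma{2\alpha}\sum_{j<N}\|w_j-c\|\ge\frac{\gamma N}{2\alpha}\|z'-c\|\ge\frac{\gamma N}4d'\ge2\rho d'.$$

Hence $S\ge2\rho(d'-d)-N/2+N\varepsilon/(4\alpha)$. If $\alpha$ is halved, the logarithmic term of $\Phi$ falls by $N$. Otherwise that term is unchanged and $N\varepsilon/(4\alpha)\ge N$. In both cases (8) follows.

An unfinished phase has $S\ge-\rho d-n/2\ge-\Phi+n/2-N$. Telescoping shows that the total score is at least $t/2-\Phi_0-N$. Initially $\alpha=1$ and $d\le1$. Since $2\rho\le N$, we get $\Phi_0+N\le N\log_2(32/\varepsilon)$. □

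### A.2 Proof of Theorem 3.2

*Proof.* Set $N=\lceil300\kappa\rceil$, $T=\lceil8pN\log_2(32/\varepsilon)\rceil$ and $\delta=1/(24T)$. Consider the process of A.1 with $y_k$ uniform in $x_k+[-\varepsilon/8,\varepsilon/8]^p$ and $v_k=\nabla h(y_k)$, which exists almost surely. By Markov's inequality, $\tau<T$ with probability at least $3/4$.

An iteration needs only the selected index and the sign of its partial derivative. We obtain them from Lemma A.3. Except with probability $6\delta T=1/4$, the simulation agrees with the exact process until time $\min\{\tau,T\}$. Return the $y_k$, $k<T$, with the smallest observed value. The value errors cost at most a further $\varepsilon V$. The number of queries is $O(T\log^2T)$. □

**Lemma A.3.** *Fix $x_k$ and the step lengths, draw $y=y_k$ as above, and put $v=\nabla h(y)$. There is a random index $I$ whose law given $y$ is proportional to $\alpha^i|v_i|$ whenever $v\neq0$, and a procedure using $O(\log^2T)$ values with the following property. The probability that $y$ is not an $\varepsilon$-solution and the procedure fails to return $(I,\operatorname{sign}v_I)$ is at most $6\delta$. The errors allowed in Theorem 3.2 are tolerated.*

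*Proof.* **Sampling as a maximum.** Draw independent standard exponentials $E_i$. Put

$$\omega_i=\alpha^i/E_i,\qquad\zeta_i=\omega_iv_i,\qquad I=\arg\max_i|\zeta_i|.$$

Fix a point $y$ that is not an $\varepsilon$-solution, and let $r_i=\alpha^i|v_i|$ and $r=\sum_ir_i$. Since $\varepsilon V<\langle v,y-x^*\rangle\le3\|v\|_1$, we have $r\ge\varepsilon^2V/24$.

The times $t_i=1/|\zeta_i|$ are independent exponentials with rates $r_i$, infinite if $r_i=0$. Hence $I$ has the required law, and $rt_I$ is standard exponential. Given $(I,t_I)$, the differences $t_j-t_I$ for $j\ne I$ are independent exponentials with densities at most $r_j$. Put $Q=1+\lceil\log_{3/2}(2/\delta)\rceil$. Each of the following fails with probability at most $\delta$:

$$|\zeta_I|\ge\delta r,\qquad\max_{j\ne I}|\zeta_j|\le(1-\delta/2)|\zeta_I|,\qquad\|\zeta\|^2\le Q\zeta_I^2. \tag{9}$$

The first is Markov's inequality for $rt_I$. For the second, the probability that some $j\ne I$ has $t_j-t_I\le\delta t_I$ is at most $\delta\,\mathbb E[rt_I]=\delta$. For the third, the variables $X_j=(t_I/t_j)^2\in[0,1]$, $j\ne I$, are conditionally independent. Their conditional means are at most

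$$r_j\int_0^\infty\frac{t_I^2}{(t_I+t)^2}\,dt=r_jt_I.$$

Using $(3/2)^X\le1+X/2$ on $[0,1]$, we get $\mathbb E(3/2)^{\sum X_j}\le\mathbb Ee^{rt_I/2}=2$. Markov's inequality proves the third claim.

**Measuring $\zeta$.** Draw $m=\lceil128Q\log(2p/\delta)\rceil$ independent uniform vectors $b_l\in\{\pm1\}^p$. Put

$$\theta=\frac{\delta^2\varepsilon^2}{200},\qquad\eta=\frac{\varepsilon\delta^3\theta}{16p^3(m+p)}.$$

Let $b$ be one of these vectors or one of the $p$ coordinate vectors, and set $u=(\omega_ib_i)_i$. We estimate $\langle\zeta,b\rangle=\langle v,u\rangle$ by $q_b(y)=(h(y+\eta u)-h(y))/\eta$. Convexity gives

$$0\le q_b(y)-\langle\zeta,b\rangle\le q_b(y)-q_b(y-\eta u). \tag{10}$$

Except with probability $\delta$, all $E_i\ge\delta/p$, so $\|u\|_\infty\le p/\delta$. Fix such $E_i$ and the $b_l$, and now average over $y$, which is independent of them. The points $y$ and $y\pm\eta u$ lie in $\mathcal B_2$, where all subgradients have $\ell_1$-norm at most $V$. So both difference quotients in (10) have size at most $Vp/\delta$. The laws of $y$ and $y-\eta u$ are within total variation distance $4\eta p^2/(\varepsilon\delta)$. The mean error is therefore at most $8V\eta p^3/(\varepsilon\delta^2)$.

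By Markov's inequality, all $m+p$ errors are at most $\theta V/2$, except with probability $\delta$. Value errors of size $\eta\theta V/4$ add at most $\theta V/2$, and $1/(\eta\theta)$ is polynomially bounded in $p\kappa/\varepsilon$. On these events and (9), every measurement has error at most $\theta V\le\delta|\zeta_I|/8$.

**Finding $I$.** Form $\widehat\zeta=\frac1m\sum_lq_{b_l}(y)b_l$. With exact measurements, $\widehat\zeta_j-\zeta_j$ would be a sum of independent signs whose squared coefficients sum to at most $\|\zeta\|^2/m$. By Hoeffding's inequality and (9), all these sums have size at most $|\zeta_I|/8$, except with probability $2pe^{-m/(128Q)}\le\delta$. Including the measurement errors,

$$\|\widehat\zeta-\zeta\|_\infty\le|\zeta_I|/4.$$

Any $j$ with $|\widehat\zeta_j|\ge|\widehat\zeta_I|$ then has $|\zeta_j|\ge|\zeta_I|/2$, and there are at most $4Q$ such indices. Measure $\zeta_j$ directly for the $\min\{p,4Q\}$ largest entries of $|\widehat\zeta|$. By the gap in (9), the measurement of largest magnitude has index $I$ and the correct sign.

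We used at most $m+4Q+1$ values and excluded six events of probability at most $\delta$ each. □

### A.3 Proof of Theorem 3.3

*Proof.* First let $U$ be smooth with Hessians in $\mathcal M_\mu$. For $\phi\in C_c^\infty(\mathbb R^p)$, define

$$\mathcal L_\sigma\phi=-\operatorname{tr}[\nabla^2\phi]_{\sigma\sigma}+\langle[\nabla U]_\sigma,[\nabla\phi]_\sigma\rangle,\qquad\mathcal L=\sum_\sigma\mathcal L_\sigma.$$

Integration by parts gives $\mathbb E_\sigma\mathcal L_\sigma\phi=0$ and Bochner's identity

$$\mathbb E_\pi(\mathcal L\phi)^2=\mathbb E_\pi\big[\|\nabla^2\phi\|_F^2+\langle\nabla^2U\,\nabla\phi,\nabla\phi\rangle\big].$$

Apply the same identity within each block, with the other blocks fixed, and sum:

$$\sum_\sigma\mathbb E_\pi(\mathcal L_\sigma\phi)^2=\mathbb E_\pi\big[\|\operatorname{Diag}(\nabla^2\phi)\|_F^2+\langle\operatorname{Diag}(\nabla^2U)\nabla\phi,\nabla\phi\rangle\big]\le\frac1\mu\mathbb E_\pi(\mathcal L\phi)^2.$$

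The last step compares the two Hessian terms at the same point. Write $\mathcal E(F)$ for the right side of (4). By Cauchy–Schwarz,

$$\mathbb E_\pi[F\mathcal L\phi]=\sum_\sigma\mathbb E_\pi[(F-\mathbb E_\sigma F)\mathcal L_\sigma\phi]\le\sqrt{\mathcal E(F)/\mu}\;\|\mathcal L\phi\|_{L^2(\pi)}. \tag{11}$$

The functions $\mathcal L\phi$ are dense among mean-zero functions, by the following standard argument (see [4]). Suppose $G\in L^2(\pi)$ is orthogonal to all of them. Then $\mathcal LG=0$ in distributions, so $G$ is smooth by elliptic regularity. For any $\chi\in C_c^\infty$, integration by parts gives $\mathbb E_\pi\|\nabla(\chi G)\|^2=\mathbb E_\pi[G^2\|\nabla\chi\|^2]$. Taking cutoffs equal to $1$ on growing balls, with gradients tending uniformly to zero, shows that $G$ is constant. We may therefore let $\mathcal L\phi\to F-\mathbb E_\pi F$ in (11), which proves (4).

For general $U$, take mollifications $U_j\to U$ with even kernels, and let $\nu_j\propto e^{-U_j}$. Their Hessians lie in $\mathcal M_\mu$, and $U_j\ge U$ by Jensen's inequality. So $\nu_j\to\pi$ in total variation by dominated convergence. Conditional expectation minimizes squared error. For bounded $F$, the smooth case thus gives

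$$\mu\operatorname{Var}_{\nu_j}(F)\le\sum_\sigma\mathbb E_{\nu_j}(F-\mathbb E_\sigma F)^2,$$

where $\mathbb E_\sigma$ is still taken under $\pi$. Pass to the limit, and then extend to $L^2(\pi)$ by density.

The Gibbs operator $\frac1s\sum_\sigma\mathbb E_\sigma$ is an average of orthogonal projections. By (4), its norm on mean-zero functions is at most $1-\mu/s$. This gives the $\chi^2$ contraction.

Finally, let $U=\frac12x^THx$ with $H\succ0$, and let $\mu$ be the largest admissible constant. Choose $u\neq0$ with $Hu=\mu\operatorname{Diag}(H)u$, and put $F=\langle Hu,x\rangle$. Then $\operatorname{Var}_\pi F=u^THu$ and $\mathcal E(F)=(Hu)^T\operatorname{Diag}(H)^{-1}Hu=\mu\,u^THu$. So (4) holds with equality. □

### A.4 Proof of Theorem 3.4

*Proof.* The number of updates is $T=s+JM$. Each $U_j=a_jh+\frac12b_j\|x\|^2$ is pointwise $\mu$-decoupled.

**Initialization.** Let $\ell=a_0V\ge1$ and $W=e^{-a_0(h-h(0))}$. Convexity gives $h(x)\ge h(0)-V\|x\|$ everywhere, and $h(x)\le h(0)+V\|x\|$ for $\|x\|\le1$. Hence $|W(x)-1|\le e^{\ell\|x\|}-1$ everywhere. The density of $\pi_0$ relative to the law of $\xi$ is proportional to $W$. By Gaussian concentration, their total variation distance is at most

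$$\mathbb E|W(\xi)-1|\le e^{1/20+1/800}-1<1/16.$$

Also, $\|\xi\|\le1/\ell$ except with probability $1/400$. In that case all iterates of the first pass satisfy (5).

**Tails.** Let $U$ be convex with minimum $0$ at the origin. Then $U(x/2)\le U(x)/2$, so $\int e^{-U/2}\le2^p\int e^{-U}$. After translation, Markov's inequality gives

$$\pi_j\{U_j>\min U_j+2p+2t\}\le e^{-t}. \tag{12}$$

Since $\min U_j\le a_jh(0)$ and $a_j\ge p/\Delta$, points outside this event satisfy $h\le h(0)+(2+2t/p)\Delta$. For $j=J$, use instead $\min U_J\le a_Jh^*+8p$ and $t=3$. A sample from $\pi_J$ then has $h-h^*\le16p/a_J=\varepsilon V$, except with probability $e^{-3}<1/16$.

**The stages.** Suppose stage $j$ starts from an exact sample of $\pi_{j-1}$. By Lemma A.4 and Theorem 3.3, every iterate in the stage has a density of $L^2(\pi_j)$-norm at most $e$. By Cauchy–Schwarz and (12) with $t=2\log(44T)$, it violates (5) with probability at most $e^{1-t/2}\le1/(16T)$. The final law of the stage is within total variation distance $\frac e2(1-\mu/s)^M\le1/(16J)$ of $\pi_j$.

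We can therefore couple the actual run with exactly started stages, followed by an exact sample of $\pi_J$, with failure probability at most $2/16$. All exceptional events together have probability at most $4/16+1/400<1/2$. □

**Lemma A.4.** *For $1\le j\le J$, we have $1+\chi^2(\pi_{j-1}\|\pi_j)\le e^2$.*

*Proof.* We use two classical facts [3]. Marginals of log-concave functions are log-concave. If $U$ is $b$-strongly convex, then $\operatorname{Var}F\le b^{-1}\mathbb E\|\nabla F\|^2$ under the law proportional to $e^{-U}$.

Let $Z(a,b)$ be the normalizing constant and $\vartheta_j=(a_j,b_j)$. Then

$$1+\chi^2(\pi_{j-1}\|\pi_j)=\frac{Z(\vartheta_j)\,Z(2\vartheta_{j-1}-\vartheta_j)}{Z(\vartheta_{j-1})^2}.$$

Its logarithm is a central second difference at $t=1$, with increment at most $1/(2\sqrt p)$, of a function $\Gamma(t)$. Here $\Gamma(t)=\log Z(a_0,tb_{j-1})$ in the first part of the schedule and $\Gamma(t)=\log Z(t\vartheta_{j-1})$ in the second. It suffices to prove $\Gamma''(t)\le2p/t^2$, because the second difference is then at most $8p/(4p)=2$.

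In the first part, integration by parts gives $\mathbb E\langle x,a_0\nabla h(x)+bx\rangle=p$ under the law with parameters $(a_0,b)$. Since $\langle x,\nabla h(x)\rangle\ge h(x)-h(0)\ge-\Delta$, we get $b\,\mathbb E\|x\|^2\le2p$. Therefore

$$\partial_b^2\log Z=\operatorname{Var}(\|x\|^2/2)\le2p/b^2.$$

In the second part, $t^pZ(t\vartheta_{j-1})=\int e^{-tU_{j-1}(y/t)}dy$. This is log-concave in $t$ because $tU_{j-1}(y/t)$ is jointly convex. Hence $\Gamma''(t)\le p/t^2$. □

### A.5 Proof of Theorem 4.1

For an integer $b\ge1$, define the gate

$$\psi(u,t)=\inf_{v\in\mathbb R,\ w>0}\Big\{\frac{v_+^{b+2}}{w^b}+(u-v)^2+(t-w)^2\Big\},\qquad v_+=\max\{v,0\}.$$

Its properties are collected in Lemma A.5.

*Proof.* Let $n=p-1$, write the variables as $(y,t_1,\dots,t_n)$, and start at the origin. Let $i_1,\dots,i_n$ be a uniformly random ordering of $1,\dots,n$. For an integer $4\le m\le n/2$, put $A=65m$ and $X=m(8Am^2)^{1/b}$. Define

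$$h(y,t)=A\sum_{j=1}^n\psi(y-j,t_{i_j})+|y-m|+\frac{\|t\|_1}{8X}.$$

This function is pointwise $4(b+1)^2$-conditioned. We choose the parameters as follows.

- For (a), take $m=\lfloor n/2\rfloor$ and $b=1$.
- For (b), take $m=\lfloor\sqrt{n/2048}\rfloor$ and $b=\lceil\log_2(8Am^2)\rceil$, so that $X\le2m$.

We have $h\ge0$ and $h(0)=m$, so we set $\Delta=m$. Taking $y=m$, $t_{i_j}=X$ for $j\le m$, and all other coordinates zero shows that $h^*\le m/8+m/8$. Hence

$$y\le m/2\quad\Longrightarrow\quad h-h^*\ge\Delta/4. \tag{13}$$

All coordinates of a minimizer have size at most $8Xm$, and $\psi(u,t)\le u^2+t^2$. The radii and $V$ can thus be chosen polynomial in $p$ and independent of the ordering.

Both kinds of methods stay in $\mathcal S=\{h\le4m\}$. Call coordinate $i$ *closed* if $t_i\le1/4$ and *open* otherwise. Since $A/16>4m$, Lemma A.5 gives two facts:

- **(F1)** At a point of $\mathcal S$ where $i_j$ is closed, $y<j+1$.
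- **(F2)** When $y\le j+1$, each variable $t_{i_l}$ with $l>j$ enters $h$ only through the same function $A\min\{t,0\}^2+|t|/(8X)$.

In particular, the set $\mathcal S\cap\{t_{i_j}\le1/4\}$ and the restriction of $h$ to it are determined by $i_1,\dots,i_j$.

Condition on the selection sequence and, in (b), on the method's random choices. Split time into windows of $\lfloor n/8\rfloor$ updates, and set $J_0=0$. Let $\mathcal U_r$ be the set of $t$-coordinates selected in window $r$. In (b), also include those that are open at the start of that window. There are at most $128mX\le256m^2\le n/8$ of these. In both cases $|\mathcal U_r|\le n/4$.

Reveal $i_j$ for $j=J_{r-1}+1,J_{r-1}+2,\dots$ until one lies outside $\mathcal U_r$, and call its position $J_r$. If position $m$ is reached, stop and set this and all later $J_r$ equal to $m$. We claim that, while $J_r<m$, we have $y<J_r+1$ throughout window $r$, and $\mathcal U_{r+1}$ is determined by the revealed indices.

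In (b), coordinate $i_{J_r}$ is closed at the start of window $r$ and is not selected during it. Every point shown in the window thus lies in $\mathcal S\cap\{t_{i_{J_r}}\le1/4\}$. So (F1) bounds $y$. By induction, all observations and moves through this window are determined by $i_1,\dots,i_{J_r}$.

In (a), the sets $\mathcal U_r$ depend only on the selection sequence. Assume inductively that $t_{i_j}=0$ for all $j>J_{r-1}$ at the start of window $r$. Coordinate $i_{J_r}$ is not selected and stays zero, so (F1) bounds $y$. The function in (F2) has its unique minimum at zero. A monotone method therefore cannot move any $t_{i_j}$ with $j>J_r$, which completes the induction.

Each revealed index is thus uniform among at least $n/2$ unused indices. It lies outside the current $\mathcal U_r$ with conditional probability at least $1/2$, so $\mathbb E J_r\le2r$. For $r=\lfloor m/32\rfloor$, Markov's inequality gives $J_r<m/4$ with probability at least $3/4$. In that case $y<m/4+1\le m/2$ during the first $\lfloor m/32\rfloor\lfloor n/8\rfloor$ updates. By (13), this proves both parts. □

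**Lemma A.5.** *The function $\psi$ has a $2$-Lipschitz gradient and is pointwise $4(b+1)^2$-conditioned. Moreover:*

1. *$0\le\psi(u,t)\le u^2+t^2$, and $\psi(u,t)\le u_+^{b+2}/t^b$ for $t>0$;*
2. *$\psi(u,t)=\min\{t,0\}^2$ for $u\le0$;*
3. *$\psi(u,t)\ge1/16$ for $u\ge1$ and $t\le1/4$.*

*Proof.* For the first item, take $v=0$ and $w\to0$, or take $(v,w)=(u,t)$. For the second, take $v=u$ and minimize $(t-w)^2$. For the third, if $v\le1/2$ or $w\ge1/2$, one of the squares is at least $1/16$. Otherwise $v>1/2>w$, and the first term is at least $v^2>1/4$.

The function $\phi=v_+^{b+2}/w^b$ is $C^2$ for $w>0$, and its Hessian vanishes for $v\le0$. For $v>0$,

$$\varrho^2:=\frac{\phi_{vw}^2}{\phi_{vv}\phi_{ww}}=1-\frac1{(b+1)^2}.$$

The Hessian lies between $1-\varrho$ and $1+\varrho$ times its diagonal. Since $(1+\varrho)/(1-\varrho)\le4(b+1)^2=:\kappa$, it belongs to $\mathcal K_\kappa$.

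For $\eta>0$, let $\phi_\eta=\phi+\eta(v^2+1/w)$, and define $\psi_\eta$ by the same infimum with $\phi_\eta$ in place of $\phi$. This infimum is attained at a unique point with $w>0$. By the implicit function theorem, $\psi_\eta$ is $C^2$ with Hessian $(H^{-1}+\frac12I)^{-1}\preceq2I$, where $H\in\mathcal K_\kappa$ is the positive definite Hessian of $\phi_\eta$ at that point. The positive definite members of $\mathcal K_\kappa$ are closed under sums and inversion, so $\nabla^2\psi_\eta\in\mathcal K_\kappa$. Finally, $\psi_\eta\downarrow\psi$ pointwise as $\eta\downarrow0$, which proves both remaining claims. □
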